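\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pl}{\mathrm{plain}}
\newcommand{\au}{\mathrm{audit}}

\title[Stopping games with delayed observation]{Stopping games with delayed observation need not have approximate equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

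\begin{document}

\begin{abstract}
We study undiscounted two-player stopping games on an infinite time horizon, in which the payoffs are deterministic functions of both stopping times and each player learns of the other's stop after a delay $\delta$. For $\delta=0$ and bounded Lipschitz payoffs, pure $\eps$-Nash equilibria are known to exist for every $\eps>0$. We show that any positive delay destroys this result. For every $\delta>0$ there is a symmetric game with bounded $1$-Lipschitz payoffs that has no $c\delta$-Nash equilibrium, even in independently randomized strategies, where $c>0$ is an absolute constant. The order $\delta$ is sharp. The construction gives two further two-player games without approximate equilibria: a finite stochastic game with long-run average payoffs whose states and actions are announced one period late, and a game on the unit square whose bounded payoffs are continuous except at one point.
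\end{abstract}

\maketitle

\section{Introduction}

The existence of approximate equilibria is a central question about non-zero-sum stopping games. For Dynkin games, which end at the first stop, the answer is positive for two players, both in discrete time \cite{ShmayaSolan} and in continuous time \cite{LarakiSolan}. In discrete time, Otte and Moustakas have recently proved existence for quitting games with any finite number of players (see \cite{Cardozo} for an account and a proof), and \cite{SST} treats random payoffs when there are three players or the filtration is conditionally atomless. In continuous time there is a three-player counterexample \cite{LSV}, whose payoffs jump when the order of the stops changes.

Bayraktar and Zhou \cite{BZ} and Zhou \cite{Zhou2,ZhouN} studied games in which play goes on after the first stop, the payoffs depend on all the stopping times, and the players react to each other. It is shown in \cite{Zhou2} for two players, and in \cite{ZhouN} for more, that on a countable probability space uniform continuity of the payoffs in time gives a pure $\eps$-Nash equilibrium for every $\eps>0$. Neither discounting nor an ordering of the payoffs is needed.

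All these results assume that a stop is seen at once. In applications, such as a firm's decision to invest or to withdraw, the news takes time to arrive. With a delay one has to give up pure strategies, since two nearby stops are in effect simultaneous. There is, however, good reason to expect randomized $\eps$-equilibria. Simultaneous moves do no harm in two-player finite stochastic games, by Vieille's theorem \cite{Vieille}. Delays do no harm to determinacy: Shmaya \cite{Shmaya} proved that a zero-sum game with finite action sets, perfect recall and a Borel winning set has a value as long as every action is eventually observed. See also \cite{LevyLag} on zero-sum stochastic games with information lag.

In this paper we show that this expectation is false. Consider the game
$$u^i(\Rho,\Tau)=\E\left[U^i(\Rho[\Tau],\Tau[\Rho])\right],\quad i=1,2,$$
of \cite{Zhou2,ZhouN}, with deterministic $U^i$, and let each player observe the other's stop with a delay $\delta>0$. We construct bounded $1$-Lipschitz payoffs for which there is no $c\delta$-Nash equilibrium in independently randomized strategies. On the other hand, all such payoffs admit a pure $3\delta$-Nash equilibrium.

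The example has two consequences outside stopping games. First, Vieille's theorem fails if states and actions are announced one period late. In particular, Shmaya's theorem has no non-zero-sum analogue. Second, in Glicksberg's theorem \cite{Glicksberg} on games with continuous payoffs, one point of discontinuity can destroy even approximate equilibria, already for two players with bounded payoffs on the unit square.

Let us compare this with earlier counterexamples. The game of Sion and Wolfe \cite{SionWolfe} is discontinuous along two line segments. In the undetermined games of \cite[Section 2]{Shmaya}, some moves are never observed. The example of Simon and Tomkowicz \cite{SimonTomkowicz} (see also \cite{LevyNote}) has three players and a continuum of private types. The preprint \cite{Simon} announces a four-player stochastic game without approximate equilibria; we make no use of it. Our game has two players and no chance moves, and each move becomes public after a fixed time.

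The proof has two ingredients. The first is a one-player problem in which the reward for stopping at a given stage depends on the player's own stopping probabilities at nearby stages, both earlier and later. The reward is designed so that, after one burst of stopping of small total probability, the player never wants to stop again. The second ingredient turns this reward into an ordinary expected payoff. The opponent is paid to report the player's probabilities, and the player audits the opponent so that reports are made at a prescribed rate. Here we use the quadratic scoring rule \cite{Brier}, and the idea from \cite{DGP,CDT} of making equilibrium probabilities carry out a computation.

Section 2 describes the game and states the results. Section 3 constructs and analyzes a game with countably many actions. Section 4 transfers that game to continuous time and completes the proofs.

\section{Setup and the main result}

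The payoffs in this paper are deterministic, and the only randomness comes from the players. We use the conventions $|\infty-\infty|=0$ and $|\infty-t|=\infty$ for finite $t$.

\begin{assumption}\label{a1}
For $i=1,2$, the function $U^i:[0,\infty]^2\to\R$ is bounded, and
$$|U^i(s,t)-U^i(s',t')|\leq|s-s'|+|t-t'|,\quad s,t,s',t'\in[0,\infty].$$
\end{assumption}

This is a special case of the standing assumption of \cite{ZhouN}. Fix a delay $\delta\geq0$.

\begin{definition}
A pure stopping strategy is a pair $\Rho=(\rho,\rho_1)$, where $\rho\in[0,\infty]$ and $\rho_1:[0,\infty)\to[0,\infty]$ is a Borel function with $\rho_1(t)>t+\delta$. In a randomized stopping strategy, $\rho$ and $\rho_1$ also depend, in a jointly measurable way, on a private uniform random variable. The variables of the two players are independent.
\end{definition}

A player who uses $\Rho$ plans to stop at $\rho$. If her opponent stops at $t$ and the news reaches her before $\rho$, she stops at $\rho_1(t)$ instead. So if player 1 uses $\Rho$ and player 2 uses $\Tau=(\tau,\tau_1)$, they stop at
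$$\Rho[\Tau]=\begin{cases}\rho,&\rho\leq\tau+\delta,\\ \rho_1(\tau),&\rho>\tau+\delta,\end{cases}
\qquad\text{and}\qquad
\Tau[\Rho]=\begin{cases}\tau,&\tau\leq\rho+\delta,\\ \tau_1(\rho),&\tau>\rho+\delta.\end{cases}$$
Player $i$ maximizes
\begin{equation}\label{game}
u^i(\Rho,\Tau):=\E\left[U^i(\Rho[\Tau],\Tau[\Rho])\right],\quad i=1,2.
\end{equation}
For $\delta=0$ this is the game of \cite{Zhou2,ZhouN} with a trivial filtration.

\begin{definition}
A pair $(\hat\Rho,\hat\Tau)$ is an $\eps$-Nash equilibrium of \eqref{game} if, for all randomized stopping strategies $\Rho$ and $\Tau$,
$$u^1(\Rho,\hat\Tau)\leq u^1(\hat\Rho,\hat\Tau)+\eps\quad\text{and}\quad u^2(\hat\Rho,\Tau)\leq u^2(\hat\Rho,\hat\Tau)+\eps.$$
\end{definition}

Our main result is part (a) of the following theorem. Part (b) shows that its order in $\delta$ is sharp.

\begin{theorem}\label{t1}
There is a constant $c>0$ such that the following holds for every $\delta>0$.
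\begin{itemize}
\item[(a)] There are $U^1,U^2$ satisfying Assumption \ref{a1} for which the game \eqref{game} has no $c\delta$-Nash equilibrium in randomized stopping strategies. They can be chosen so that $U^2(s,t)=U^1(t,s)$ and, for $i=1,2$,
\begin{equation}\label{local}
U^i(s,t)=U^i(s,\infty)\quad\text{and}\quad U^i(t,s)=U^i(\infty,s)\quad\text{whenever }t\geq s+\delta.
\end{equation}
\item[(b)] Under Assumption \ref{a1}, the game \eqref{game} always has a $3\delta$-Nash equilibrium in pure stopping strategies.
\end{itemize}
\end{theorem}

The same construction gives the next two results.

\begin{corollary}\label{c1}
There is a symmetric two-player game with action sets $[0,1]$, whose payoffs are bounded and continuous on $[0,1]^2\setminus\{(1,1)\}$, and which has no $\eps$-Nash equilibrium in mixed strategies for some $\eps>0$.
\end{corollary}

Say that a stochastic game is played \emph{with a one-period lag} if, in period $k$, each player knows her own past actions, the opponent's actions up to period $k-2$, and the states up to period $k-1$. In the usual model these last two bounds are $k-1$ and $k$.

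\begin{corollary}\label{c2}
There is a two-player stochastic game with finitely many states and actions, deterministic transitions and long-run average payoffs which, when played with a one-period lag, has no $\eps$-Nash equilibrium in mixed strategies for some $\eps>0$.
\end{corollary}

\begin{remark}
The example uses an infinite horizon without discounting, and the players have no public source of randomness. We make no claim about games driven by, say, a Brownian filtration. The constant $c$ is very small, and we have not tried to optimize it.
\end{remark}

\section{Some auxiliary results}

The goal of this section is Proposition \ref{p1}, a version of Theorem \ref{t1}(a) with countably many actions. We begin with the one-player problem. In this section, intervals of indices are intervals of integers.

Let $L:=70$, $\zeta:=10^{-2}$ and $\gamma:=10^{-4}$. Put $\chi(x):=(x\vee0)\wedge1$ and $\phi(M):=4\chi(10M-9)-2$. Thus $|\phi|\leq2$, with $\phi(M)=-2$ for $M\leq0.9$ and $\phi(M)=2$ for $M\geq1$. For a nonnegative sequence $z=(z_n)_{n\in\Z}$, define
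\begin{align*}
e_k&:=\chi(z_k-4)\Big(1-\max_{k-50\leq l\leq k-2}\chi(z_l-3)\Big),\qquad M_n:=\sum_{|k-n|\leq20}e_k,\\
b_n(z)&:=\Big(10M_n-\Big|\sum_{|k-n|\leq20}e_k\big(n-k-\phi(M_n)\big)\Big|\Big)^+,\\
c_n(z)&:=\zeta\,\chi(z_n-1)-5e_{n-20}.
\end{align*}

If $e_k>0$, then $z_k>4$, and so $e_l=0$ for $k+2\leq l\leq k+50$. Hence $\{k:e_k>0\}$ splits into \emph{clusters} of the form $\{k\}$ or $\{k,k+1\}$, at distance at least $51$ from each other. To the cluster with first point $k$ we attach its \emph{mass} $M$, its \emph{apex} $x$ and its \emph{tent}:
$$M:=e_k+e_{k+1},\qquad x:=k+\frac{e_{k+1}}{M}+\phi(M)\in[k-2,k+3],\qquad n\mapsto M(10-|n-x|)^+.$$
We say that $n$ lies under the tent if the tent is positive at $n$. This implies $k-12<n<k+13$. A window $[n-20,n+20]$ meets at most one cluster, and $b_n=0$ if it contains only part of that cluster. Therefore $b(z)$ is the sum of the tents, and these have disjoint supports.

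The following properties are now immediate.
\begin{itemize}
\item[(P1)] $b_n(z)$ and $c_n(z)$ are Lipschitz functions of $(z_{n+l}\wedge5)_{|l|\leq L}$, and these functions do not depend on $n$. Moreover, $0\leq b_n\leq20$ and $-5\leq c_n\leq\zeta1_{\{z_n>0\}}$.
\item[(P2)] If $z\leq4$ on $[n-L,n+L]$, then $b_n=0$ and $c_n\geq0$. If $z\leq1$ there, then $b_n=c_n=0$.
\end{itemize}

In the next lemma, $z_n$ stands for a rescaled probability of stopping at stage $n$, $b_n$ for a bonus paid for stopping then, and $v_n$ for the bonus that would make stopping optimal. A light cluster has its apex to the left, so the player would rather stop earlier. A heavy cluster has its apex to the right, so she would rather stop later. A cluster of non-negligible mass can thus occur only at stage $0$, or with mass close to $1$. Afterwards the increments $c_n$ move $v_n$ to a level that is too high for stopping without a bonus, and too low for a new cluster.

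\begin{lemma}\label{l1}
Let $m\geq0$ and $r\geq m+2$ be integers, and let $I:=[(m-1)\vee0,r+13]$. Suppose that
$$z_n\leq3\ \text{ for }n<m,\qquad z_m\geq2,\qquad z_n=0\ \text{ for }m+2\leq n<r.$$
Suppose also that there are numbers $(v_n)_{n\in I}$ with increments $v_{n+1}-v_n=c_n(z)$ such that, for all $n\in I$,
\begin{equation}\label{opt}
b_n(z)\leq v_n+\gamma,\qquad\text{and}\qquad b_n(z)\geq v_n-\gamma\ \text{ if }z_n>0.
\end{equation}
Then $z_m<5$, $z_{m+1}<5$ and $z_r=0$.
\end{lemma}

\begin{proof}
Let $n\in I$ with $z_n>0$. By \eqref{opt},
\begin{align}
b_{n+1}-b_n&\leq\zeta+2\gamma&&\text{if }n+1\in I,\label{right}\\
b_{n-1}-b_n&\leq2\gamma&&\text{if }n-1\in I\text{ and }e_{n-21}=0.\label{left}
\end{align}
Consider a cluster with first point $k\leq r+12$. Note that $k\geq m$ and $e_{k-21}=0$. If $M\geq1$, then $x\geq k+2$ and $b_{k+1}-b_k=M$, contrary to \eqref{right}. If $M\leq0.9$ and $k\geq1$, then $x\leq k-1$ and $b_{k-1}-b_k=M$, so $M\leq2\gamma$ by \eqref{left}. Hence the cluster is of one of three kinds:
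$$\text{\emph{negligible}: }M\leq2\gamma;\qquad\text{\emph{initial}: }k=0,\ M\leq0.9;\qquad\text{\emph{balanced}: }0.9<M<1.$$
For a balanced cluster,
\begin{equation}\label{high}
v_k\geq b_k-\gamma\geq7M-\gamma>6.2.
\end{equation}

Put $M^*:=e_m+e_{m+1}$. By the above, $M^*<1$. Since $z_n\leq3$ for $n<m$, we have $e_n=\chi(z_n-4)$ for $n=m,m+1$. Thus $z_m,z_{m+1}<5$.

Now assume that $z_r>0$. If $M^*>0$, there is a cluster of mass at least $M^*$ whose apex is within distance $4$ of $m$. So in any case $b_m\geq6M^*$. As $z_m\geq2$ and $\sum_{l<r}e_l=M^*$,
$$b_r\geq v_r-\gamma\geq v_m+\zeta-5M^*-\gamma\geq\zeta-2\gamma>20\gamma.$$
Therefore $r$ lies under the tent of a cluster $Q$ that is not negligible. Let $k$, $M$ and $x$ refer to $Q$, so that $k-12<r<k+13$. At most $14$ indices $n\in[m,k-1]$ have $z_n>0$. There are three cases.

\textbf{Case 1}: $Q$ is initial. Then $m=k=0$, $r\leq12$ and $x\leq-1$, so $b_r\leq b_0$. But $c_0=\zeta$ and $c_n\geq0$ for $n<20$. Hence $b_r\geq v_r-\gamma\geq v_0+\zeta-\gamma\geq b_0+\zeta-2\gamma$, a contradiction.

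\textbf{Case 2}: $Q$ is balanced and is not the first cluster. An earlier cluster lies to the left of $k-50<r$, and so is contained in $\{m,m+1\}$. Its mass is $M^*$, and thus $b_m\leq10M^*$. Each of its points $l$ satisfies $l+20<k$. Hence
$$v_k\leq v_m+14\zeta-5M^*\leq5M^*+\gamma+14\zeta<5.2,$$
contrary to \eqref{high}.

\textbf{Case 3}: $Q$ is balanced and is the first cluster. By \eqref{high}, $b_m\geq v_m-\gamma\geq v_k-14\zeta-\gamma>0$. As $m\leq k$, the tent under which $m$ lies is that of $Q$. If $m\leq x-1$, then $b_{m+1}-b_m=M$, contrary to \eqref{right}. If $r\geq x+1$, then $b_{r-1}-b_r=M$, contrary to \eqref{left}, which applies because $r-21<k$. So $x-1<m<r<x+1$. This contradicts $r\geq m+2$.
\end{proof}

Next we define a symmetric two-player game $G$ that depends on a small parameter $\theta>0$. Set
$$\kappa:=\theta^3,\qquad\Lambda:=\theta^{-12},\qquad K:=\theta^{-26}.$$
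Let $\Delta$ be the set of nonnegative vectors $a=(a_l)_{|l|\leq L}$ with $\sum_la_l\leq1$, and let $|a|$ denote the Euclidean norm. Fix a finite set $\cA\subset\Delta$ such that every point of $\Delta$ is within distance $\theta^2$ of $\cA$. Extending $a\in\Delta$ by zero to $\Z$, put
$$B(a):=b_0(a/\theta)\quad\text{and}\quad C(a):=c_0(a/\theta).$$

An action in $G$ is either $\infty$, or a pair consisting of a \emph{stage} $n\in\{0,1,\dotso\}$ and a \emph{type} from the finite set $D:=\{\pl,\au\}\cup\cA$. Actions with a type in $\cA$ are called \emph{reports}. The stage of the action $\infty$ is $\infty$. Each player chooses one action, independently of the other. For a mixed strategy $\mu^i$ of player $i$, write
$$p_n^i:=\mu^i(n,\pl),\quad g_n^i:=\mu^i(n,\au),\quad y_n^i(a):=\mu^i(n,a),\quad y_n^i:=\sum_{a\in\cA}y_n^i(a).$$
Let $S_n^i$ be the probability that her stage is at least $n$. For $n<0$ we set $p_n^i=0$ and $S_n^i=1$. Let $P_n^i:=(p_{n+l}^i)_{|l|\leq L}$.

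From now on $j$ denotes the opponent of $i$. Define
$$\beta_n^i:=\frac1\kappa\sum_{a\in\cA}y_n^j(a)B(a),\qquad\psi_n^i:=\frac1\kappa\sum_{a\in\cA}y_n^j(a)C(a),$$
and, for $0\leq n\leq\infty$,
$$R_n^i:=-\theta(1-S_n^j)-\sum_{0\leq k<n}\psi_k^i.$$
The expected payoffs of the actions of player $i$ against $\mu^j$ are defined by
\begin{equation}\label{pay}
\begin{aligned}
F^i(n,\pl)&:=R_n^i+\beta_n^i,\\
F^i(n,a)&:=R_n^i+\Lambda\left(2a\cdot P_n^j-(|a|^2+\theta^2/2)S_{n-L}^j\right)-Kg_n^j,\quad a\in\cA,\\
F^i(n,\au)&:=R_n^i+\Lambda\left(y_n^j-\kappa S_{n-L}^j\right),\\
F^i(\infty)&:=R_\infty^i-S_\infty^j.
\end{aligned}
\end{equation}
Each right-hand side is the $\mu^j$-integral of a function of the opponent's action, and these functions are uniformly bounded. So \eqref{pay} defines bounded payoff functions $G^1,G^2$ on pairs of actions.

\begin{lemma}\label{l2}
The payoffs of $G$ do not change when both stages are increased by the same integer. If one player chooses a finite stage $n$, then all actions of the other player with stage greater than $n+L$, including $\infty$, lead to the same pair of payoffs.
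\end{lemma}

\begin{proof}
The first claim is clear from \eqref{pay}. In the situation of the second, the earlier player gets $0$, $-\Lambda\kappa$ or $-\Lambda(|a|^2+\theta^2/2)$, according as her type is plain, audit or $a$. The later player gets $-\theta$ in the first two cases and $-\theta-C(a)/\kappa$ in the third.
\end{proof}

Given $(\mu^1,\mu^2)$, let $w^i:=\sup F^i$. Say that an action is \emph{used} if it has positive probability. In Lemmas \ref{l3}--\ref{l5} we assume that
\begin{equation}\label{ws}
F^i\geq w^i-\theta^8\quad\text{at every action used by player }i,\quad i=1,2.
\end{equation}
We also assume that $\theta$ is smaller than a suitable absolute constant. All constants in $O(\cdot)$ are absolute; they depend neither on the stage nor on the strategies.

We record some direct consequences of the definitions. With $\Gamma:=26/\kappa$, for finite $n$,
\begin{equation}\label{basic}
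\beta_n^i\geq0,\qquad|R_n^i|+\beta_n^i\leq\Gamma,\qquad R_n^i\leq w^i,\qquad w^i\geq R_0^i=0.
\end{equation}
Since $R_n^i\to R_\infty^i$, also $R_\infty^i\leq w^i\wedge\Gamma$. So if player 1 uses $\infty$, then $S_\infty^2\leq\theta^8$ by \eqref{ws}. Thus
\begin{equation}\label{never}
S_\infty^1\wedge S_\infty^2\leq\theta^8.
\end{equation}
Let $\pi_n^i:=P_n^i/S_{n-L}^i\in\Delta$, with $\pi_n^i:=0$ if the denominator vanishes. Then
\begin{equation}\label{score}
F^j(n,a)-R_n^j=\Lambda S_{n-L}^i\left(|\pi_n^i|^2-|\pi_n^i-a|^2-\theta^2/2\right)-Kg_n^i.
\end{equation}
By \eqref{ws} and \eqref{basic}, an action used at stage $n$ pays its owner at least her $R_n$ minus $\theta^8$. Applying this to reports and to audits, we get
\begin{align}
y_n^j>0\ &\Longrightarrow\ g_n^i\leq2\Lambda/K=2\theta^{14},\label{f1}\\
g_n^i>0\ &\Longrightarrow\ y_n^j\geq\kappa S_{n-L}^j-\theta^{20}.\label{f2}
\end{align}
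Finally, $F^i(n,\au)\leq w^i$ gives
\begin{equation}\label{f3}
y_n^j\leq\kappa S_{n-L}^j+(w^i+\Gamma)/\Lambda.
\end{equation}

Call an action of player $i$ at stage $n$ \emph{lucrative} if it is a report or an audit and pays at least $R_n^i+\theta/10$. Call all other actions, including $\infty$, \emph{ordinary}.

\begin{lemma}\label{l3}
Each player chooses an ordinary action with probability at least $9/10$. Moreover, $w^i\leq\Gamma+1$ for $i=1,2$.
\end{lemma}

\begin{proof}
If the audit of player $i$ at stage $n$ is lucrative, then $y_n^j\geq\theta/(10\Lambda)$. There are at most $10\Lambda/\theta$ such stages. By \eqref{f1}, her lucrative audits have total probability at most $20\theta$.

If player $i$ has a lucrative report at stage $n$, then \eqref{score}, with the roles of the players exchanged, gives $S_{n-L}^j\geq\theta/(10\Lambda)$ and $|\pi_n^j|\geq\theta/2$. The latter implies
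$$S_{n+L+1}^j\leq(1-\theta/2)S_{n-L}^j.$$
So each residue class modulo $2L+1$ contains $O(\theta^{-1}\log(1/\theta))$ such stages. If there is at least one, then player $j$ uses a plain action, and so $w^j\leq\Gamma+\theta^8$. By \eqref{f3} we then have $y_n^i\leq2\kappa$ for all $n$. Hence the lucrative reports of player $i$ have total probability $O(\theta^2\log(1/\theta))$.

This proves the first claim. An ordinary action pays at most $\Gamma+\theta/10$, and so the second claim follows from \eqref{ws}.
\end{proof}

Call a stage $n$ \emph{live} if $S_{n-L}^1\wedge S_{n-L}^2\geq\theta^5/2$. At live stages the reports do what they were designed for.

\begin{lemma}\label{l4}
Let $n$ be a live stage and $i\in\{1,2\}$.
\begin{itemize}
\item[(i)] $y_n^j\leq2\kappa S_{n-L}^j$ and $g_n^i\leq2\theta^{14}$.
\item[(ii)] If $\pi_n^i=0$, then $y_n^j=g_n^i=0$.
\item[(iii)] If all entries of $\pi_n^i$ are at most $3\theta$, then $\beta_n^i=0$ and $\psi_n^i\geq0$.
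\item[(iv)] $\beta_n^i=S_{n-L}^j\left(B(\pi_n^i)+O(\theta)\right)$ and $\psi_n^i=S_{n-L}^j\left(C(\pi_n^i)+O(\theta)\right)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\kappa S_{n-L}^j\geq\theta^8/2$, while $(w^i+\Gamma)/\Lambda=O(\theta^9)$ by Lemma \ref{l3}. So \eqref{f3} gives
\begin{equation}\label{upper}
y_n^j\leq(1+O(\theta))\kappa S_{n-L}^j.
\end{equation}
By \eqref{f2}, $g_n^i>0$ implies $y_n^j>0$. Together with \eqref{f1}, this proves (i).

If $\pi_n^i=0$, the right-hand side of \eqref{score} is at most $-\theta^{-5}/4$ for every $a$. So $y_n^j=0$, and hence $g_n^i=0$. This proves (ii).

Choose $a^*\in\cA$ with $|a^*-\pi_n^i|\leq\theta^2$. If player $j$ uses $(n,a)$, then comparison with $(n,a^*)$ in \eqref{score} yields $\Lambda S_{n-L}^i(|a-\pi_n^i|^2-\theta^4)\leq\theta^8$. Therefore
\begin{equation}\label{acc}
|a-\pi_n^i|\leq2\theta^2.
\end{equation}
Under the hypothesis of (iii), all entries of such an $a$ are at most $4\theta$. So (iii) follows from (P2).

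By \eqref{acc} and (P1), every report $a$ used by $j$ at stage $n$ satisfies $B(a)=B(\pi_n^i)+O(\theta)$ and $C(a)=C(\pi_n^i)+O(\theta)$. If all entries of $\pi_n^i$ are at most $\theta$, then $B(\pi_n^i)=C(\pi_n^i)=0$, and (iv) follows from \eqref{upper}. Otherwise $|\pi_n^i|>\theta$. In that case $g_n^i>0$, for if not, \eqref{score} would give
$$F^j(n,a^*)\geq-\Gamma+\theta^{-5}/8>\Gamma+1\geq w^j.$$
By \eqref{f2} and \eqref{upper}, $y_n^j=(1+O(\theta))\kappa S_{n-L}^j$, and (iv) follows again.
\end{proof}

Because of the term $-\theta(1-S_n^j)$ in $R_n^i$, each player would like to stop first. The next lemma deduces from this that someone must stop at a noticeable rate. Let
$$m:=\inf\{n\geq0:\ p_n^i>2\theta S_n^i\text{ for some }i\}.$$

\begin{lemma}\label{l5}
We have $m<\infty$ and $S_m^1\wedge S_m^2\geq\theta^5$. Moreover, for $n<m$,
\begin{equation}\label{slow}
S_{n+1}^i\geq(1-3\theta)S_n^i,\quad i=1,2.
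\end{equation}
\end{lemma}

\begin{proof}
Let $T_0$ be the first stage with $S_{T_0}^1\wedge S_{T_0}^2<\theta^5$. It is finite by \eqref{never}, and all stages before it are live. We first prove \eqref{slow} for $n<m\wedge T_0$, by induction. If it holds at all earlier stages, then $S_{n-L}^i\leq2S_n^i$. By Lemma \ref{l4}(i),
$$S_n^i-S_{n+1}^i=p_n^i+y_n^i+g_n^i\leq2\theta S_n^i+4\kappa S_n^i+2\theta^{14}\leq3\theta S_n^i.$$

It remains to show that $m<T_0$. Assume that $m\geq T_0$, and by symmetry that $S_{T_0}^1<\theta^5$. Put $T_1:=T_0-L$. By \eqref{slow}, $T_1>0$ and $S_{T_1}^1\leq2\theta^5$. For $n<T_1$, all entries of $\pi_n^1$ and $\pi_n^2$ are at most $2\theta$. So by Lemma \ref{l4}(iii),
\begin{equation}\label{calm}
\beta_n^i=0\quad\text{and}\quad\psi_n^i\geq0,\qquad n<T_1,\quad i=1,2.
\end{equation}
It follows that an ordinary action of player 2 with stage at least $T_1$ pays at most
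$$-\theta(1-S_{T_1}^1)+\frac{25}{\kappa}S_{T_1}^1+\frac{\theta}{10}<-\frac\theta2.$$
Since $w^2\geq0$, it is not used. Player 1 has probability at most $2\theta^5$ on these stages. By Lemma \ref{l3}, each player therefore puts probability at least $4/5$ on ordinary actions at stages before $T_1$.

Let $n_i$ be the last stage before $T_1$ at which player $i$ uses an ordinary action. Then $S_{n_i+1}^i\leq1/5$. By \eqref{ws} and \eqref{calm},
$$-\theta^8\leq-\theta(1-S_{n_i}^j)+\theta/10,$$
and so $S_{n_i}^j\geq4/5$, for $i=1,2$. Choose $i$ with $n_i\leq n_j$. Then $S_{n_i}^i\geq S_{n_j}^i\geq4/5$, while $S_{n_i+1}^i\leq1/5$. This contradicts \eqref{slow}.
\end{proof}

\begin{proposition}\label{p1}
If $\theta$ is small enough, then there is $\eps_0>0$ such that $G$ has no $\eps_0$-Nash equilibrium in mixed strategies.
\end{proposition}

\begin{proof}
We first reduce the claim to \eqref{ws}, as in \cite{DGP,CDT}. Let $H$ be a bound for $|G^1|$ and $|G^2|$, and take an $\eps$-Nash equilibrium with $\eps<1$. By Markov's inequality, the actions with $F^i<w^i-\sqrt\eps$ have probability at most $\sqrt\eps$. Condition each strategy on the remaining actions. This changes each $F^i$ by at most $2H\sqrt\eps$. So the new pair satisfies \eqref{ws} if $(1+4H)\sqrt\eps\leq\theta^8$. It is therefore enough to show that no pair satisfies \eqref{ws}.

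Assume that $(\mu^1,\mu^2)$ satisfies \eqref{ws}. Take $m$ from Lemma \ref{l5}, and put $s^i:=S_m^i\geq\theta^5$. By \eqref{never}, the stage
\begin{equation}\label{T}
T:=\inf\left\{n\geq m:\ S_{n+1}^i<(1-\sqrt\theta)s^i\text{ for some }i\right\}
\end{equation}
is finite. All stages $n\leq T+L$ are live. By \eqref{slow} and \eqref{T},
\begin{equation}\label{flat}
S_n^i=(1+O(\sqrt\theta))s^i,\qquad m-2L\leq n\leq T.
\end{equation}
Define $z_n^i:=p_n^i/(\theta s^i)$ for $n\geq m-2L$, and $z_n^i:=0$ otherwise. Then $z_n^i\leq3$ for $n<m$.

Let $(m-1)\vee0\leq n\leq T+L$. By \eqref{flat}, the vector $\pi_n^i/\theta$ is $(z_{n+l}^i)_{|l|\leq L}$ multiplied by a scalar $1+O(\sqrt\theta)$. After truncation at $5$, the two vectors differ by $O(\sqrt\theta)$. So by (P1) and Lemma \ref{l4}(iv),
\begin{equation}\label{approx}
\beta_n^i/s^j=b_n(z^i)+O(\sqrt\theta)\quad\text{and}\quad\psi_n^i/s^j=c_n(z^i)+O(\sqrt\theta).
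\end{equation}
If $z^i$ vanishes on $[n-L,n+L]$, then both errors in \eqref{approx} are zero, by (P2) and Lemma \ref{l4}(ii).

For $i=1,2$, let $m_i:=\inf\{n\geq m:\ z_n^i\geq2\}$, which may be infinite. We will show that both players stop too rarely in $[m,T]$ for \eqref{T} to hold.

\textbf{Part 1}. We show that $z_n^i=0$ if $m<n\leq T$ and $n+L<m_i$.

Let $k\leq n$ and $|l-k|\leq L$. If $l<m$, then $p_l^i\leq2\theta S_l^i\leq2\theta S_{k-L}^i$. If $l\geq m$, then $p_l^i<2\theta s^i\leq3\theta S_{k-L}^i$, because $l<m_i$ and $k-L\leq T$. So Lemma \ref{l4}(iii) applies at every stage $k\leq n$, and
$$F^i(n,\pl)\leq-\theta(1-S_n^j).$$
Since $m_i>m$, the definition of $m$ forces $p_m^j>2\theta s^j\geq2\theta^6$. Hence $F^i(n,\pl)\leq-2\theta^7<w^i-\theta^8$, and this action is not used.

\textbf{Part 2}. We show that if $m_i\leq T$, then $z_{m_i}^i<5$, $z_{m_i+1}^i<5$, and $z_n^i=0$ for $m_i+2\leq n\leq T$.

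Let
$$r:=(T+2)\wedge\inf\{n\geq m_i+2:\ z_n^i>0\},\qquad n_0:=(m_i-1)\vee0,\qquad I:=[n_0,r+13].$$
Then \eqref{approx} holds on $I$. Define $v_{n_0}:=(w^i-R_{n_0}^i)/s^j$ and $v_{n+1}:=v_n+c_n(z^i)$. For $n\in I$,
$$\frac{w^i-R_n^i}{s^j}-v_n=\theta\,\frac{S_{n_0}^j-S_n^j}{s^j}+\sum_{k=n_0}^{n-1}\left(\frac{\psi_k^i}{s^j}-c_k(z^i)\right).$$
The first term is $O(\theta)$. As $z^i$ vanishes on $[m_i+2,r-1]$, the $k$th summand is zero unless $k\leq m_i+L+1$ or $k\geq r-L$. So at most $2L+17$ summands are nonzero, however long $I$ is, and the right-hand side is $O(\sqrt\theta)$. Using \eqref{approx} once more, we get
$$v_n-b_n(z^i)=\frac{w^i-F^i(n,\pl)}{s^j}+O(\sqrt\theta),\quad n\in I.$$
The fraction is nonnegative, and by \eqref{ws} it is at most $\theta^3$ when $z_n^i>0$. Thus \eqref{opt} holds for small $\theta$. Lemma \ref{l1}, with $m_i$ in place of $m$, gives $z_{m_i}^i,z_{m_i+1}^i<5$ and $z_r^i=0$. The last equality forces $r=T+2$, which proves the claim.

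\textbf{Part 3}. By Parts 1 and 2, we have $z_n^i<5$ throughout $[m,T]$, and $z_n^i=0$ there unless $n=m$ or $m_i-L\leq n\leq m_i+1$. So each player uses plain actions at no more than $L+3$ stages of $[m,T]$, and for player $i$ their total probability is $O(\theta)s^i$.

By Lemma \ref{l4}(ii), a report or an audit can be used at $n\in[m,T]$ only if $n$ is within distance $L$ of one of these stages, of $m$, or of $T$. There are $O(1)$ such $n$. At each of them $y_n^i+g_n^i=O(\theta^3)s^i$, by Lemma \ref{l4}(i) and \eqref{flat}. Altogether,
$$s^i-S_{T+1}^i=O(\theta)s^i,\quad i=1,2.$$
For small $\theta$ this contradicts \eqref{T}.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Fix $\theta$, $G$ and $\eps_0$ as in Proposition \ref{p1}. Let $H$ be a bound for $|G^1|$ and $|G^2|$, and write $D=\{d_0,\dotso,d_{q-1}\}$. None of these depends on $\delta$.

\begin{proof}[Proof of Theorem \ref{t1}(a)]
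List the actions with finite stage as $\alpha_{nq+l}:=(n,d_l)$, where $n\geq0$ and $0\leq l<q$. Put
$$h:=\frac{\delta}{(L+1)q+2}\qquad\text{and}\qquad c:=\frac{\eps_0}{2H((L+1)q+2)}.$$
To each time we attach a lottery over actions. For $t=(k+x)h$ with $k\in\{0,1,\dotso\}$ and $0\leq x<1$, let $\nu_t$ give probability $1-x$ to $\alpha_k$ and probability $x$ to $\alpha_{k+1}$. Let $\nu_\infty$ be the point mass at $\infty$. Define
$$U^i(s,t):=\frac{h}{2H}\int G^i\,d(\nu_s\otimes\nu_t),\quad s,t\in[0,\infty].$$
These functions are bounded and satisfy $U^2(s,t)=U^1(t,s)$. In each variable they are continuous and piecewise linear on $[0,\infty)$, with slopes in $[-1,1]$. So Assumption \ref{a1} holds.

Let $s+\delta\leq t<\infty$. The index of any action charged by $\nu_t$ exceeds that of any action charged by $\nu_s$ by at least $\delta/h-2=(L+1)q$. So their stages differ by more than $L$, and \eqref{local} follows from Lemma \ref{l2}.

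Take strategies $\Rho=(\rho,\rho_1)$ and $\Tau=(\tau,\tau_1)$. If $\rho>\tau+\delta$, then $\Tau[\Rho]=\tau$, and both $\rho$ and $\Rho[\Tau]=\rho_1(\tau)$ exceed $\tau+\delta$. The case $\tau>\rho+\delta$ is symmetric, and in the remaining case both players follow their plans. By \eqref{local}, in all cases
$$U^i(\Rho[\Tau],\Tau[\Rho])=U^i(\rho,\tau).$$
Since $\rho$ and $\tau$ are independent, $u^i(\Rho,\Tau)$ equals $h/(2H)$ times the payoff in $G$ of the mixed strategies $\mu^1:=\E[\nu_\rho]$ and $\mu^2:=\E[\nu_\tau]$. Each action of $G$ is reproduced by a deterministic plan $kh$ or $\infty$. As $c\delta=h\eps_0/(2H)$, a $c\delta$-Nash equilibrium of \eqref{game} would give an $\eps_0$-Nash equilibrium of $G$. This contradicts Proposition \ref{p1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(b)]
We use the theorem of Mertens and Neyman (see \cite{Mertens}): a game of perfect information with finitely many players, finite action sets and bounded Borel payoffs has a pure $\eps$-Nash equilibrium for every $\eps>0$.

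Let $d:=5\delta/4$. Consider the game of perfect information with payoffs $U^1,U^2$ in which player 1 may stop only at even multiples of $d$, and player 2 only at odd multiples; either may also never stop. Fix a pure $\delta/2$-Nash equilibrium of this game.

For $t<\infty$, let $\bar t$ be the least odd multiple of $d$ with $\bar t\geq t$, and let $\bar\infty:=\infty$. Let $f(t)$ be the time at which the equilibrium strategy of player 1 stops if player 2 stops at $\bar t$ whatever happens. Put $\rho:=f(\infty)$. For finite $t$ there are two possibilities. If $\rho<\bar t$, then $f(t)=\rho$. Otherwise both $\rho$ and $f(t)$ are at least $\bar t+d>t+\delta$. Hence $f(t)=\rho$ when $\rho\leq t+\delta$, and $f(t)>t+\delta$ when $\rho>t+\delta$.

Set $\rho_1(t):=f(t)$ if $\rho>t+\delta$, and $\rho_1(t):=\infty$ otherwise. Then $\hat\Rho:=(\rho,\rho_1)$ is a pure stopping strategy, and $\hat\Rho[\Tau]=f(\Tau[\hat\Rho])$ for every $\Tau$. Define $\hat\Tau$ in the same way. The outcome of $(\hat\Rho,\hat\Tau)$ is consistent with both strategies of the discrete equilibrium, and so it is the outcome of that equilibrium. For any pure $\Tau$, with $t:=\Tau[\hat\Rho]$,
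$$u^2(\hat\Rho,\Tau)=U^2(f(t),t)\leq U^2(f(t),\bar t)+2d\leq u^2(\hat\Rho,\hat\Tau)+\delta/2+2d=u^2(\hat\Rho,\hat\Tau)+3\delta.$$
Randomized deviations are averages of pure ones. The argument for player 1 is the same.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Take $U^1,U^2$ from the proof of Theorem \ref{t1}(a), and identify $[0,1]$ with $[0,\infty]$ through $x\mapsto x/(1-x)$. By Assumption \ref{a1}, $U^i$ is continuous on $[0,\infty)^2$, and $U^i(\cdot,\infty)$ and $U^i(\infty,\cdot)$ are continuous on $[0,\infty)$. By \eqref{local}, $U^i$ is then continuous at every point other than $(\infty,\infty)$. The proof of Theorem \ref{t1}(a) shows that no pair of distributions of $\rho$ and $\tau$ is a $c\delta$-Nash equilibrium for the payoffs $\E[U^i(\rho,\tau)]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Let period $k$ consist of the stages $kL,\dotso,kL+L-1$ of $G$. In each period a player either waits, or quits with a label in $\{0,\dotso,L-1\}\times D$. Quitting in period $k$ with label $(l,d)$ represents the action $(kL+l,d)$.

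The game stays in its initial state as long as both players wait. If both quit, it moves to an absorbing state with the corresponding payoffs of $G$. If only player $i$ quits, it moves to an intermediate state that records $i$ and her label. From there it is absorbed after one period, with the payoffs of $G$ determined by the action of player $j$ in that period, where waiting counts as $\infty$. By the first part of Lemma \ref{l2}, finitely many states suffice. In the non-absorbing states both players receive $G^i(\infty,\infty)=-1$.

Define the plan of a pure strategy as the action of $G$ represented by its first quit against an opponent who always waits, or as $\infty$ if there is none. Suppose that the earlier of the two plans lies in period $k$. Both players follow their plans up to period $k$. Because of the lag, a player who has not yet quit also follows her plan in period $k+1$. If her plan lies in a still later period, or is $\infty$, then the two stages differ by more than $L$, and by Lemma \ref{l2} her plan is equivalent to $\infty$. Thus the long-run average payoffs always equal the payoffs of the two plans in $G$.

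Mixed strategies induce independent distributions of plans, and every action of $G$ is the plan of some pure strategy. The result now follows from Proposition \ref{p1}.
\end{proof}

\end{document}
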